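# The Saturation Curve of the Smallest Neural Tangent Kernel Eigenvalue

Claude

*Autonomous unpublished manuscript*

## Abstract

Sunada, Yamasaki and Maki choose the width of a network by plotting the smallest eigenvalue of its Neural Tangent Kernel (NTK) against the width and fitting a saturating curve. This paper asks what that curve is. For two-layer ReLU networks with output weights $\pm1$ and $n$ uniform points on the sphere in any fixed dimension $d\ge4$, we prove that

$$\frac{\mu_{\min}(K_m)}{\mu_{\min}(K_\infty)}=\Big(1-\frac{n}{(d-1)m}\Big)_++o(1)$$

in probability, simultaneously for all widths $m$. The eigenvalue therefore comes within a fraction $\varepsilon$ of its plateau at width $(1+o(1))\,n/((d-1)\varepsilon)$. The onset at $m=n/(d-1)$ persists for Gaussian output weights, and the law fails for $d=2,3$.

## 1 Introduction

The *cardinal width* of Sunada et al. is the width beyond which test loss stops improving. They estimate it before training from the smallest eigenvalue $\mu_{\min}(K_m)$ of the empirical NTK, which in their experiments rises with $m$ and then levels off. The shape of this rise is an input to their algorithm. They fit a rational function and note that other forms might also serve.

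Existing theory does not supply the shape. It gives widths that suffice for a lower bound on $\mu_{\min}(K_m)$, and in fixed dimension these widths lie polynomially beyond the rise itself.

We determine the whole curve for uniform spherical data. At infinite width, the smallest eigenvalue comes from the difference between the feature vectors of the two closest inputs, up to sign. At finite width, the other inputs can cancel part of this difference. Only $d-1$ directions per neuron matter at this scale, and the other inputs occupy about $n$ of those $(d-1)m$ directions. The fraction they cancel turns out to be exactly $n/((d-1)m)$.

Our contributions are the following:

1. **Saturation curve:** We find the limit of $\mu_{\min}(K_m)/\mu_{\min}(K_\infty)$ uniformly in $m$, together with the height of the plateau.
2. **Cardinal width:** We obtain the saturation width of $\mu_{\min}$ with its sharp constant.
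3. **Scope:** We show that Gaussian output weights have the same onset, and that $d\ge4$ is necessary.

## 2 Relation to Prior Works

**Fixed dimension.** The closest result is that of Karhadkar et al. (2024). For uniform data and Gaussian weights, they show that width $\tilde\Omega(n^{1+4/(d-1)})$ places $\mu_{\min}(K_m)$ between $\tilde\Omega(n^{-4/(d-1)})$ and $\tilde O(n^{-2/(d-1)})$. Their upper bound tests the closest pair. Marreddy & Liu (2026) also study the small eigenvalue that a close pair creates at infinite width.

**Growing dimension.** Nguyen et al. (2021) and Bombari et al. (2022) find the order of $\mu_{\min}$ for deep networks. Montanari & Zhong (2022) identify the two-layer plateau when $n$ and $d$ are polynomially related and $md\ge n\,\mathrm{polylog}\,n$. Benigni & Paquette (2025) compute the limiting eigenvalue distribution when $n\asymp md$ and $m\asymp d$.

**Techniques.** We use Maurey's sampling argument in the manner of restricted isometry proofs (Rudelson & Vershynin, 2008; Haviv & Regev, 2016). Tracking a resolvent potential as vectors are added goes back to Batson et al. (2012) and Srivastava & Vershynin (2013). Comparing a kernel with a diagonally dominant one is classical in interpolation (Narcowich & Ward, 1991).

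**Summary of differences from related works**

- We obtain an asymptotic equality at every width, including widths where the eigenvalue is a constant factor below its plateau.
- For uniform data, the sufficient width drops from $\tilde\Omega(n^{1+4/(d-1)})$ to any constant factor above $n/(d-1)$. This threshold is sharp.

## 3 Theoretical Analysis

### 3.1 Problem Setup

**Data.** Fix $d$ and let $n\to\infty$. The inputs $x_1,\dots,x_n$ are independent with the uniform law $\nu$ on $S^{d-1}$. Put

$$\operatorname{dist}(x,y)=\arccos|x\cdot y|,\qquad \delta=\min_{i\ne j}\operatorname{dist}(x_i,x_j),$$
$$D=d-1,\qquad \Delta=n^{-1/D},\qquad \rho=n^{-2/D}.$$

Here $\Delta$ is the typical spacing and $\rho$ is the order of the smallest spacing. Both $\delta/\rho$ and $\rho/\delta$ are bounded in probability, by the first and second moment methods: the events $\{\operatorname{dist}(x_i,x_j)\le r\}$ are pairwise independent.

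**Network.** Consider $m^{-1/2}\sum_{r\le m}a_r\sigma(g_r\cdot x)$, where $\sigma$ is the ReLU, $g_1,g_2,\dots$ are independent $N(0,I_d)$, and $a_r=\pm1$. With both layers trained, the NTK at initialization is

$$(K_m)_{ij}=\frac1m\sum_{r\le m}\Big[a_r^2\,(x_i\cdot x_j)\,\mathbf 1(g_r\cdot x_i>0)\mathbf 1(g_r\cdot x_j>0)+\sigma(g_r\cdot x_i)\sigma(g_r\cdot x_j)\Big].$$

Its expectation over the weights is $K_\infty$. We write $\gamma=n/(Dm)$, and "whp" means with probability tending to one.

### 3.2 Main Results

**Theorem 3.1** (Saturation curve). *Let $d\ge4$. Then, in probability,*

$$\sup_{m\ge1}\left|\frac{\mu_{\min}(K_m)}{\mu_{\min}(K_\infty)}-\Big(1-\frac{n}{(d-1)m}\Big)_+\right|\to0,\qquad \frac{\mu_{\min}(K_\infty)}{\delta/(2\pi)}\to1 .$$

*The same holds if only the first layer is trained.*

The height of the plateau remains random, since it is set by one pair of points. The normalized curve is deterministic.

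**Corollary 3.2** (Saturation width). *For $\varepsilon\in(0,1)$, let $m_\varepsilon$ be the first width with $\mu_{\min}(K_m)\ge(1-\varepsilon)\mu_{\min}(K_\infty)$. If $d\ge4$, then $m_\varepsilon/n\to1/((d-1)\varepsilon)$ in probability.*

This is immediate from Theorem 3.1. The next two results describe its scope.

**Theorem 3.3** (Gaussian output weights). *Let $d\ge4$, let the $a_r$ be independent $N(0,1)$, and let $\gamma\to\gamma_0\in(0,\infty)$. Whp the ratio $R=\mu_{\min}(K_m)/\mu_{\min}(K_\infty)$ satisfies*

$$R\ge\int_0^\infty\big(\mathbb P(a_1^2>s)-\gamma_0\big)_+\,ds-o(1),\qquad \mathbb E_aR\le(1-\gamma_0)_++o(1).$$

The integral is positive for $\gamma_0<1$ and tends to $1$ as $\gamma_0\to0$. So the onset is again at $n/(d-1)$, and saturation again takes width of order $n$.

**Proposition 3.4** (Low dimensions). *Let $d\in\{2,3\}$ and $m=\lceil An\rceil$, with $A>0$ fixed. Then $\mu_{\min}(K_m)/\mu_{\min}(K_\infty)\le n^{-1/2}$ with probability bounded away from zero.*

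### 3.3 Sketch of Proof

Let $w_r=g_r/\|g_r\|$ and $P_w=I-ww^\top$. Let $G_w$ be the $d\times n$ matrix with columns $\mathbf 1(w\cdot x_i>0)x_i$, and put $Z_w=P_wG_w$. Then

$$mK_m=M_m+H_m,\qquad M_m=\sum_{r\le m}Z_{w_r}^\top Z_{w_r},\qquad (H_m)_{ij}=\sum_{r\le m}(1+\|g_r\|^2)\,\sigma(w_r\cdot x_i)\sigma(w_r\cdot x_j).$$

The tangential part $M_m$ has $D$ discontinuous features per neuron. The features of the radial part $H_m$ are continuous and contribute negligibly at the bottom of the spectrum. Write $M_m=J^\top J$, where $J$ has columns $z(x_i)$ and

$$z(x)=\big(\mathbf 1(w_r\cdot x>0)P_{w_r}x\big)_{r\le m}\in\mathcal H:=\bigoplus_{r\le m}w_r^\perp .$$

**Close pairs (Appendix A.2).** The feature difference of a close pair is concentrated on the few neurons that separate it. We show that its projection onto the span of the other columns carries a fraction $\gamma$ of its squared norm.

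**Separated points (Appendix A.3).** After one point is deleted from each close pair, the smallest eigenvalue of $M_m/m$ is much larger than $\rho$, for every fixed $\gamma<1$. A log-determinant argument shows that the existing neurons approximate most new ones with small coefficients. A uniform sampling bound shows that discarding the exceptions loses no direction. A resolvent potential then lifts all remaining small eigenvalues.

**Assembly (Appendix A.4).** These facts give the limit at each $\gamma<1$. Monotonicity and a martingale inequality make it uniform in $m$.

## 4 Consequences for the Cardinal Width

In this model the eigenvalue criterion needs no sweep over widths. To retain $90\%$ of the infinite-width eigenvalue, the asymptotically correct width is $10n/(d-1)$.

**Note 1: The fitting family.** Sunada et al. fit $c-am/(b+m)=(c-a)+ab/(b+m)$. Above the onset, our curve is the limit of this family as $b\to0$ with $c-a=\delta/(2\pi)$ and $ab=-n\delta/(2\pi D)$. Their choice thus has the correct $1/m$ tail, but widths below the onset should be left out of the fit.

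**Note 2: Parameter counting.** The network has $(d+1)m$ parameters and its Jacobian has rank at most $dm$. The onset is governed by the smaller count $(d-1)m$.

**Note 3: Subsampling.** The width $m_\varepsilon$ is asymptotically linear in $n$. An estimate computed on a fraction $p$ of the data must be divided by $p$.

## 5 Conclusion and Limitations

For uniform data in fixed dimension $d\ge4$, the smallest NTK eigenvalue follows a hyperbola that starts at width $n/(d-1)$ and approaches $\delta/(2\pi)$.

The results concern bias-free two-layer networks at initialization. They describe the eigenvalue criterion and do not assert that test loss saturates at the same width. They are asymptotic, we give no convergence rate, and we report no experiments. For Gaussian output weights, the exact curve remains open.

## Appendix A: Formal Proofs

Until the last step of A.4, we take $d\ge4$ and $(1+\varepsilon_0)n/D\le m\le n/\varepsilon_0$, with $\varepsilon_0>0$ fixed and $n$ large. Implied constants may depend on $d$, $\varepsilon_0$ and the fixed exponents in each statement. The exponent $c>0$ in $n^{-c}$ may decrease from line to line. We write $M[Y]$ for a principal submatrix.

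### A.1 Details of Main Tools

A uniform hyperplane separates two points at angle $\theta$ with probability $\theta/\pi$. For $r\le1$, the slabs $T(x,r)=\{w:|w\cdot x|\le r\}$ satisfy

$$\nu(T(x,r))\asymp r,\qquad \nu\big(T(x,r)\cap T(y,r)\big)\lesssim \frac{r^2}{r+\operatorname{dist}(x,y)}. \tag{1}$$

**Tool 1: Spherical harmonics** (Bach, 2017, Appendix D). We have $\mathbf 1(w\cdot x>0)=\sum_\ell b_\ell d_\ell\mathsf P_\ell(w\cdot x)$. Here $d_\ell\asymp\ell^{d-2}$ is the dimension in degree $\ell$, the Gegenbauer polynomials satisfy $|\mathsf P_\ell|\le\mathsf P_\ell(1)=1$, and $b_\ell^2\lesssim\ell^{-d}$. For $\sigma$, the squared coefficients are $O(\ell^{-d-2})$.

Truncating at degree $L\ge1$ leaves squared $L^2$ errors $O(L^{-1})$ and $O(L^{-3})$ respectively. The truncated feature matrices have rank $O(L^D)$. Bounding the remainders in Frobenius norm gives

$$\mathbb E\,\#\{\text{eigenvalues of }M_m>s\}\lesssim L^D+\frac{n^2}{Ls},\qquad \mathbb E\,\#\{\text{eigenvalues of }H_m>s\}\lesssim L^D+\frac{n^2}{L^3s}. \tag{2}$$

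**Tool 2: Rudelson's inequality** (Rudelson, 1999; Vershynin, 2012, Theorem 5.48). For i.i.d. vectors $y_1,\dots,y_m$ in a Hilbert space,

$$\mathbb E\Big\|\sum_ry_r\otimes y_r\Big\|\lesssim m\,\|\mathbb E\,y_1\otimes y_1\|+\log m\cdot\mathbb E\max_r\|y_r\|^2 .$$

**Tool 3: Relative deviations** (Boucheron et al., 2005, Theorem 5.1). Suppose a class of sets cuts at most $\mathsf S$ subsets from any $2n$ points. With probability at least $1-n^{-3}$, every set $A$ in the class contains at most $2n\nu(A)+C\log(n\mathsf S)$ inputs.

### A.2 The Residual of a Close Pair

Fix $\alpha>0$ and let $n^{-1+\alpha}\le\theta\le\Delta n^{-\alpha}$. Let $(x,y)$ be a uniformly random pair at angle $\theta$, independent of the data and the neurons. Define

$$f_w=\mathbf 1(w\cdot y>0)-\mathbf 1(w\cdot x>0),\qquad \zeta=(f_{w_r}P_{w_r}x)_{r\le m}.$$

Then $\|z(y)-z(x)-\zeta\|\le\theta\sqrt m$. Let $\Pi$ be the orthogonal projection onto the span of $z(x_1),\dots,z(x_{n'})$, where $n'\le n$. Put $\gamma'=\mathbb E\operatorname{rank}\Pi/(Dm)\le\gamma$.

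**Lemma A.1.** *Each of the following holds with probability $1-O(n^{-c})$.*

1. *$\|\zeta\|^2=(1+O(n^{-c}))\,m\theta/\pi$ and $\|\Pi\zeta\|^2=(\gamma'+O(n^{-c}))\,m\theta/\pi$.*
2. *$\|\Pi'\zeta\|^2\le n^{-c}m\theta$, where $\Pi'$ is a given orthogonal projection in $\mathcal H$ of rank at most $n^{1-\alpha}$, determined by the data and the neurons.*

*Proof.* Write $\mathbb E_*$ and $|\cdot|_2$ for the expectation and $L^2$ norm over the pair. Put $f_r=f_{w_r}$ and $f=(f_r)_r$. If $f_r\ne0$, then $|w_r\cdot x|\le\theta$. So $\|\zeta\|^2$ is $1+O(\theta^2)$ times a binomial variable of mean $m\theta/\pi$, which gives the first claim.

*A frequency split.* Split $f_w=f^{\rm lo}_w+f^{\rm hi}_w$ at harmonic degree $L=(m/\theta^2)^{1/(d+1)}$ in $w$. Put

$$\eta=L\theta=mL^{-d}/\theta=(m\theta^D)^{1/(d+1)}\lesssim n^{-c}.$$

Rotation invariance, Tool 1 and Bernstein's bound $1-\mathsf P_\ell(\cos\theta)\le\ell^2\theta^2/2$ give

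$$|f_w^{\rm lo}|_2^2\lesssim\eta\theta,\qquad |f^{\rm hi}_w|_2^2\le\theta,\qquad m\,\|\mathbb E_wf_w^{\rm hi}\otimes f_w^{\rm hi}\|\le4m\sup_{\ell>L}b_\ell^2\lesssim\eta\theta. \tag{3}$$

We have $\Pi'\zeta=\Pi'(f\otimes x)$. Over the pair, the second moment matrix of $f^{\rm hi}\otimes x$ has norm at most $\|\sum_rf_r^{\rm hi}\otimes f_r^{\rm hi}\|$. By Tool 2,

$$\mathbb E\|\Pi'\zeta\|^2\lesssim m\eta\theta+n^{1-\alpha}\theta\log n .$$

Markov's inequality proves part 2.

For part 1, let $\mathcal P=\bigoplus_rP_{w_r}$. It remains to show that

$$\|\Pi\zeta\|^2-\gamma'\|\zeta\|^2=(f\otimes x)^\top(\Pi-\gamma'\mathcal P)(f\otimes x)$$

has expected absolute value $O(n^{-c}m\theta)$.

*Off-diagonal blocks.* Expanding in the coordinates of $x$ leaves $d^2$ forms $f^\top Af$. Each $A$ has zero diagonal and norm at most $2$, and does not depend on the pair. Since $f_r\in\{0,\pm1\}$, Cauchy–Schwarz gives

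$$\mathbb E_*|f^\top Af|\lesssim m\theta\sqrt\eta+\sqrt\theta\sum_r\Big\|\sum_{r'\ne r}(f_rf_{r'}^{\rm hi})\otimes(f_rf_{r'}^{\rm hi})\Big\|^{1/2}.$$

By (1) and (3), $|f_rf^{\rm hi}_{r'}|_2^2\lesssim\theta^2/\operatorname{dist}(w_r,w_{r'})+\eta\theta$. Also $\mathbb E\max_{r'\ne r}1/\operatorname{dist}(w_r,w_{r'})\lesssim1/\Delta$. Conditionally on $w_r$, Tool 2 bounds the expected operator norm by $C\theta(\eta+\theta/\Delta)\log n$. These blocks therefore contribute $O(n^{-c}m\theta)$.

*Diagonal blocks.* These contribute $\sum_rF_{w_r}\,x^\top(\Pi_{rr}-\gamma'P_{w_r})x$, where $F_w=f_w^2$. Split $F=F^{\rm lo}+F^{\rm hi}$ at degree $L'=n^{1/(4D)}$.

The kernel $\mathbb E_*F_wF_{w'}\lesssim\theta^2/\operatorname{dist}(w,w')$ has Hilbert–Schmidt norm $O(\theta^2)$, because $D\ge3$. It is rotation invariant, so its eigenvalue in degree $\ell$ is $O(\theta^2/\sqrt{d_\ell})=O(\theta^2/\ell)$. Tool 2 gives

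$$\mathbb E\Big\|\sum_rF^{\rm hi}_{w_r}\otimes F^{\rm hi}_{w_r}\Big\|\lesssim m\theta^2/L'+\theta\log n .$$

Expanding again in the coordinates of $x$, the high part contributes at most $Cm\theta\,(1/L'+\log n/(m\theta))^{1/2}$.

For the low part, fix the pair. We have $|F_w^{\rm lo}|\le\theta\sum_{\ell\le L'}d_\ell\lesssim\theta n^{1/4}$. Invariance under the stabilizer of $w_r$ shows that $\mathbb E[\Pi_{rr}\mid w_r]$ is a multiple of $P_{w_r}$. Taking traces shows that the multiple is $\gamma'$, so the low part has mean zero.

Resampling one input or one neuron changes the feature matrix by rank at most $d$. It therefore changes $\Pi$ by nuclear norm at most $2d$, and the low part by $O(\theta n^{1/4})$. By Efron–Stein, the low part has standard deviation $O(\theta n^{3/4})$. ∎

**Lemma A.2.** *For every $\alpha>0$, an independent uniform $x$ satisfies $\|(I-\Pi)z(x)\|^2\ge n^{1-\alpha}\Delta$ with probability $1-O(n^{-c})$. Moreover,*

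$$\mathbb E\,\#\{\text{eigenvalues of }M_m\le n^{1-\alpha}\Delta\}\lesssim n^{1-c}. \tag{4}$$

*In particular, $\gamma'=\gamma+O(n^{-c})$ when $n'=n-2$.*

*Proof.* We may take $\alpha$ small. Call a point bad if it violates the first inequality. Draw $x,y$ independently from a common uniformly random cap of radius $\Delta n^{-\alpha/2}$. By Jensen's inequality, $\mathbb P(x\text{ bad})^2\le\mathbb P(x,y\text{ bad})$.

Given their angle $\theta$, the pair is uniform, and $\theta\ge\Delta n^{-3\alpha/4}$ with probability $1-O(n^{-c})$. If this holds and both points are bad, then $\|(I-\Pi)\zeta\|^2=o(m\theta)$. Since $\gamma'\le1/(1+\varepsilon_0)$, Lemma A.1 gives this event probability $O(n^{-c})$.

For (4), the number of eigenvalues at most $\Lambda$ is at most $2\Lambda\operatorname{tr}(\Lambda+M_m)^{-1}$. The $i$-th diagonal entry of this inverse is at most $(\Lambda+h_i^2)^{-1}$, where $h_i$ is the distance from $z(x_i)$ to the span of the other columns. Apply the first claim with $\alpha/2$. ∎

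**Lemma A.3.** *In the setting of Lemma A.1, let $\Pi^+$ project onto the span of the range of $\Pi$ and $z(x)$. With probability $1-O(n^{-c})$, we have $\|(\Pi^+-\Pi)\zeta\|^2\le n^{-c}m\theta$.*

*Proof.* Draw $x'$ uniformly from the cap of radius $\Theta=\Delta n^{-\alpha/2}$ about $x$. Put $\xi=(I-\Pi)z(x)$ and $\xi'=(I-\Pi)z(x')$. We have $\mathbb E\|\xi-\xi'\|^2\lesssim n\Theta$. Lemma A.2 with exponent $\alpha/4$ then gives $\|\xi-\xi'\|\le n^{-c}\|\xi\|$ with the required probability.

Given $x'$, the data and the neurons, each block satisfies $|w_r\cdot x|\le\theta$ with probability $O(\theta/\Theta)$. By Markov's inequality, with the required probability these blocks carry at most a fraction $n^{-c}$ of $\|\xi'\|^2$. They contain the support of $\zeta$. Hence

$$\|(\Pi^+-\Pi)\zeta\|=|\xi\cdot\zeta|/\|\xi\|\lesssim n^{-c}\|\zeta\|. \qquad∎$$

### A.3 The Separated Points

**Proposition A.4.** *Let $\kappa>0$ be sufficiently small. Let $Y$ be a set of indices, determined by the data, whose points have pairwise distance at least $\rho n^{4\kappa}$. Then whp $\mu_{\min}(M_m[Y])\ge n^{1+\kappa}\rho$.*

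For $\lambda\ge1$, define

$$q_{m,\lambda}(w)=\|Z_w(\lambda+M_m)^{-1/2}\|^2,\qquad B_{m,\lambda}=\{w:q_{m,\lambda}(w)>9n^\kappa\}.$$

Call a set $B$ *$t$-light* if $\nu(B\cap T(x,r))\le r/\log^4n$ for all $x$ and all $r\ge t$.

**Lemma A.5.** *Whp the following hold for all $\lambda\ge1$, with $s=n^{-1/2}\log^7n$.*

1. *$B_{m,\lambda}$ is $s$-light.*
2. *If $d=4$ and $\|(\lambda+M_m)^{-1}\|_F\le2$, then $B_{m,\lambda}$ is $t$-light for every $t>0$.*

*Proof.* Let $B^\circ=\{q_{m,1}>n^\kappa\}$, which contains $B_{m,\lambda}$. Part 1 follows once we show that whp

$$\nu(B^\circ\cap T(x,r))\lesssim n^{-c}r+n^{-1/2}\log^2n\qquad\text{for all }x,r. \tag{5}$$

*A global bound.* Put $m'=\lceil(1+\varepsilon_0/2)n/D\rceil$, and call the neurons after the first $m'$ *late*. Define

$$Q=I+M_{m'}+n^{-\kappa}(M_m-M_{m'}),\qquad \mathcal L=\log\det Q-\log\det(I+M_{m'}).$$

Apply (4), and apply (2) with $L=n^{1/D-\kappa/6}$. On a subspace of expected codimension $O(n^{1-c})$, we get both $M_{m'}\succeq n^{1-\kappa/3}\Delta$ and $M_m-M_{m'}\preceq n^{1+\kappa/3}\Delta$. So, apart from that many exceptions, the eigenvalues of $Q$ relative to $I+M_{m'}$ are at most $1+n^{-\kappa/3}$. All of them are $O(n^2)$. Thus $\mathbb E\mathcal L\lesssim n^{1-c}$.

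*One slab.* Fix a slab $T$ with $\nu(T)\ge n^{-1/2}$. Let $\mathcal L_T$ be the decrease in $\log\det Q$ when the late neurons in $T$ are removed.

Write $\mathcal L$ as a sum of increments by adding the late neurons in order. By rotation invariance, the conditional mean of an increment given its own neuron is constant. Adding the neurons in $T$ last can only reduce their increments. Therefore $\mathbb E\mathcal L_T\le\nu(T)\,\mathbb E\mathcal L$.

Resampling an input changes one row and column of each matrix involved. Resampling a neuron is a change of bounded rank. All spectra lie in $[1,Cn^2]$, so either change moves $\mathcal L_T$ by $O(\log n)$. By McDiarmid's inequality,

$$\mathcal L_T\lesssim n^{1-c}\nu(T)+\sqrt n\log^2n \tag{6}$$

except with probability $e^{-\Omega(\log^2n)}$.

Now condition on everything except the positions within $T$ of the $N_T$ late neurons that lie there. Add these neurons one at a time. Let $I_j$ indicate that the $j$-th raises the log-determinant by at least $\log2$, and let $p_j$ be its conditional probability.

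The current matrix is always at most the final $I+M_m$. Hence, pathwise, $p_j\ge\nu(B^\circ\cap T)/\nu(T)$. The process $\exp\sum_j(p_j/2-I_j)$ is a supermartingale. So, except with probability $e^{-\log^2n}$,

$$N_T\,\frac{\nu(B^\circ\cap T)}{\nu(T)}\lesssim\mathcal L_T+\log^2n .$$

Also $N_T\gtrsim n\nu(T)$, except with probability $e^{-\Omega(\sqrt n)}$. Every $T(x,r)$ lies in one of polynomially many fixed slabs, of measure between $n^{-1/2}$ and $C(r+n^{-1/2})$. Now (6) and a union bound prove (5).

*Thin slabs when $d=4$.* Let $r<s$ and $R=(\lambda+M_m)^{-1}$. Fix the data and the neurons. Draw $w$ uniformly from $T(x,r)$, and then $w'$ uniformly from the cap of radius $s$ about $w$. The law of $w'$ has density $O(1/s)$ and is supported on $T(x,2s)$. By (5), $\mathbb P(w'\in B^\circ)\lesssim\log^{-5}n$. Furthermore,

$$Z_w=P_wZ_{w'}+P_w(G_w-G_{w'})+P_ww'w'^\top G_{w'} ,$$

and the last term has norm at most $s\sqrt n\le n^{\kappa/2}$. So $w\in B_{m,\lambda}$ forces either $w'\in B^\circ$ or $\|(G_w-G_{w'})R^{1/2}\|_F^2>n^\kappa$.

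The last quantity has mean $\operatorname{tr}(R\Sigma)\le2\|\Sigma\|_F$, where $\Sigma=\mathbb E(G_w-G_{w'})^\top(G_w-G_{w'})$. We have $|\Sigma_{ij}|\le\mathbb P(x_i,x_j\in T(w,s))$. For an independent copy $\tilde w$ of $w$, Tool 3 and (1) give

$$\|\Sigma\|_F^2\le\mathbb E\big(\#\{i:x_i\in T(w,s)\cap T(\tilde w,s)\}\big)^2\lesssim\mathbb E\Big(\frac{ns^2}{s+\operatorname{dist}(w,\tilde w)}+\log n\Big)^2 .$$

Since $\mathbb P(\operatorname{dist}(w,\tilde w)\le u)\lesssim u^2$, this is polylogarithmic in $n$. Markov's inequality gives $\mathbb P(w\in B_{m,\lambda})\lesssim\log^{-5}n$, proving part 2. ∎

**Lemma A.6.** *Suppose $t\ge1/n$ and $nt^{D-1}\to0$. Whp the following holds for every $t$-light set $B$ and every $v\in\mathbb R^n$ supported on points of pairwise distance at least $t\log n$:*

$$\int_{B^c}\|Z_wv\|^2\,d\nu(w)\gtrsim t\|v\|^2 .$$

*Proof.* Let $\omega=(e,g,g')$, where $e\sim\nu$ and $g,g'$ are independent standard Gaussians in $e^\perp$. For $0\le l\le d$, let $w^l$ be the direction of $g\cos lt+g'\sin lt$. Each $w^l$ has law $\nu$. Define

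$$h_l=(-1)^l\binom dl,\qquad \psi_x(\omega)=(e\cdot x)\sum_lh_l\mathbf 1(w^l\cdot x>0),\qquad \Omega_0=\{\omega:\text{some }w^l\in B\}.$$

Since $e\perp w^l$, the function $\Psi=\sum_iv_i\psi_{x_i}$ equals $\sum_lh_l\,e^\top Z_{w^l}v$. Thus $\mathbb E[\mathbf 1_{\Omega_0^c}\Psi^2]\lesssim\int_{B^c}\|Z_wv\|^2d\nu$. It suffices to prove

$$\mathbb E\Psi^2\gtrsim t\|v\|^2,\qquad \mathbb E[\mathbf 1_{\Omega_0}\Psi^2]=o(t)\|v\|^2. \tag{7}$$

*First bound.* Let $\Gamma(x,y)=\mathbb E\psi_x\psi_y$. Given $e$, let $u$ be the inner product of the normalized projections of $x$ and $y$ onto $e^\perp$. Put $\varphi=\arccos|u|$. Then

$$\mathbb E[\psi_x\psi_y\mid e]=\frac{(e\cdot x)(e\cdot y)}{2\pi}\sum_{l,l'}h_lh_{l'}\arcsin\big(u\cos((l-l')t)\big).$$

For $x=y$, the double sum is $2t\sum_k(\sum_{l\le k}h_l)^2\ge2t$. Hence $\Gamma(x,x)\gtrsim t$.

In general, the double sum is, up to sign, a difference of order $2d$ and step $t$ of $s\mapsto\arcsin(u\cos s)$. The derivative of this function is $-u\sin s/\sqrt{\sin^2\varphi+u^2\sin^2s}$. It is bounded on the real line, and it is analytic and bounded on the disc $|s|\le\varphi/4$. Cauchy's estimate bounds the sum by $Ct\min(1,t/\varphi)^{2d-1}$.

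Since $\sin\varphi\ge\|e\wedge x\wedge y\|$, we have $\mathbb P(\varphi\le r)\lesssim(r/\operatorname{dist}(x,y))^{D-1}$. Averaging over $e$ gives

$$|\Gamma(x,y)|\lesssim t\,\big(t/\operatorname{dist}(x,y)\big)^{D-1}. \tag{8}$$

By Tool 3, every cap of radius $r$ contains $O(nr^D+\log n)$ inputs. Sum (8) over dyadic distances at least $t\log n$. The off-diagonal row sums on the support of $v$ are $O(t(nt^{D-1}+\log^{2-D}n))=o(t)$. Diagonal dominance proves the first bound in (7). Schur's test also gives $\|\Gamma\|_{L^2(\nu)\to L^2(\nu)}\lesssim t^D$.

*Second bound.* If $\psi_x\ne0$, then for each $l$ there is an $l'$ with $|w^l\cdot x|\le\angle(w^l,w^{l'})$. This angle is independent of $w^l$. By the separation formula, its mean is $|l-l'|t$. Lightness therefore gives

$$\mathbb P(\Omega_0,\ \psi_x\ne0)\le b:=Ct/\log^4n\qquad\text{for every }x .$$

Let $h$ be a unit vector in $L^2$ supported on $\Omega_0$, and put $F(x)=\mathbb E[h\psi_x]$. Then $|F|\le2^d\sqrt b$ and $\int F^2d\nu\lesssim t^D$.

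Fix a dyadic level $\eta\in[\sqrt{b/n},2^d\sqrt b]$. Sample $N=\lceil C'b\log n/\eta^2\rceil$ independent points $\omega_k$ from $h^2d\mathbb P$, and set

$$\tilde F(x)=\frac1N\sum_{k\le N}\frac{\psi_x(\omega_k)}{h(\omega_k)}\,\mathbf 1\Big(|h(\omega_k)|\ge\frac{\eta}{2^{d+3}b}\Big).$$

The bias is at most $\eta/8$. Each summand is $O(b/\eta)$ and has second moment $O(b)$. For large $C'$, Bernstein's inequality gives $\mathbb P(|\tilde F(x)-F(x)|>\eta/4)\le n^{-3}$ for each $x$. So some realization is within $\eta/4$ of $F$ at every input, and also outside a set of measure $1/n$.

The set $\{|\tilde F|>\eta/2\}$ belongs to a class that depends only on $N$ and has $\log\mathsf S\lesssim N\log n$. To see this, first fix the patterns of the $(d+1)N$ half-spaces on $2n$ points. Then $\tilde F$ is linear in $dN$ free coefficients, which produce $n^{O(N)}$ further patterns. Tool 3, applied for all $N\le n^2$, yields

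$$\#\{i:|F(x_i)|\ge\eta\}\lesssim n\,\nu(|F|>\eta/4)+b\log^2n/\eta^2 .$$

Multiply by $\eta^2$ and sum over the levels. Values below the lowest level contribute $O(b)$. We obtain

$$\sum_iF(x_i)^2\lesssim nt^D+b\log^3n=o(t).$$

The event supplied by Tool 3 depends on neither $B$ nor $h$. Taking the supremum over $h$ proves the second bound in (7) by duality. ∎

**Lemma A.7.** *Let $t$ be as in Lemma A.6 and let $\lambda\ge1$. Let $Y$ be determined by the data, with pairwise distances at least $t\log n$. If $B_{m,\lambda}$ is whp $t$-light and $m''-m\gtrsim n$, then whp*

$$\lambda+\mu_{\min}(M_{m''}[Y])\ge\Lambda:=n^{1-\kappa}t/\log^3n .$$

*Proof.* Condition on the data and the first $m$ neurons. For $k\ge m$, put $R_k=(\lambda+M_k[Y])^{-1}$ and $\Phi_k=\operatorname{tr}R_k^p$, where $p=\lceil\log n\rceil$. Let $Z$ consist of the columns in $Y$ of $Z_{w_{k+1}}$.

The variational formula for the inverse gives $\|ZR_kZ^\top\|\le q_{m,\lambda}(w_{k+1})$. By Woodbury's identity,

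$$R_k-R_{k+1}\succeq\tfrac1{10}n^{-\kappa}\,\mathbf 1(w_{k+1}\notin B_{m,\lambda})\,R_kZ^\top ZR_k .$$

Since $R_{k+1}\preceq R_k$, Jensen's inequality in an eigenbasis of $R_{k+1}$ gives $\Phi_{k+1}\le\operatorname{tr}(R_k^{p-1}R_{k+1})$. Lemma A.6 and the power mean inequality now yield

$$\mathbb E[\Phi_k-\Phi_{k+1}\mid w_1,\dots,w_k]\gtrsim n^{-\kappa}t\operatorname{tr}R_k^{p+1}\ge n^{-\kappa}t\,n^{-1/p}\|R_k\|\,\Phi_k .$$

The events $\{\|R_k\|\ge1/\Lambda\}$ decrease with $k$, and $\Phi_m\le n$. Iterating gives

$$\mathbb E\big[\Phi_{m''}\mathbf 1(\|R_{m''}\|\ge1/\Lambda)\big]\le n\,e^{-\Omega(\log^3n)} .$$

On this event $\Phi_{m''}\ge n^{-p}$, so its probability tends to zero. ∎

**Proof of Proposition A.4.** Put $t=\rho n^{3\kappa}$, $\lambda=n\rho$, and $m_j=\lceil(1+j\varepsilon_0/3)n/D\rceil$ for $j=1,2$. It suffices to show that $B_{m_2,\lambda}$ is whp $t$-light. Lemma A.7 then gives

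$$\mu_{\min}(M_m[Y])\ge n^{1+2\kappa}\rho/\log^3n-n\rho\ge n^{1+\kappa}\rho .$$

If $d\ge5$, then $t\ge n^{-1/2+3\kappa}$ and Lemma A.5(1) applies.

Let $d=4$. By (4), there is a $b\in(0,1/100)$ such that whp $M_{m_1}$ has at most $n^{1-4b}$ eigenvalues below $n^{7/12}$. Take $\kappa<b$, $\lambda_1=n^{1/2-2b}$ and $t_1=n^{-1/2-b}$. Then $\|(\lambda_1+M_{m_1})^{-1}\|_F^2\le n^{-1/6}+1$.

Let $Y_1$ index the points with no neighbor within $t_1\log n$. Lemmas A.5(2) and A.7 give $\mu_{\min}(M_{m_2}[Y_1])\ge\lambda_1$ whp. The expected number of indices outside $Y_1$ is $O(n^2t_1^3\log^3n)=o(\sqrt n)$. By interlacing, whp $M_{m_2}$ has at most $\sqrt n$ eigenvalues below $\lambda_1$. Since $\lambda=n^{1/3}$,

$$\|(\lambda+M_{m_2})^{-1}\|_F^2\le n^{-1/6}+1+n^{1/2-2/3}\le4 .$$

Lemma A.5(2) finishes the proof. ∎

### A.4 Proof of Theorem 3.1

We apply the lemmas of A.2 with $\alpha=1/(4D)$. This fixes their exponent $c$, and we then choose $\kappa$ much smaller than $c$.

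**Close pairs.** Call $p=\{i<j\}$ *close* if $\theta_p=\operatorname{dist}(x_i,x_j)\le\rho n^{4\kappa}$. The expected number of close pairs is $O(n^{4D\kappa})$. The expected number of overlapping ones is $O(n^{-1+8D\kappa})$. So whp there are at most $n^{5D\kappa}$ close pairs, they are disjoint, and $\rho/\log n\le\delta\le\rho\log n$.

Let $Y$ omit the larger index of each close pair. Proposition A.4 applies to $Y$.

For a close pair, put $x=x_i$ and let $y$ be whichever of $\pm x_j$ is nearer to $x$. Define $f_w$ and $\zeta_p$ as in A.2. If $y=x_j$, set $u_p=e_j-e_i$. If $y=-x_j$, set

$$u_p=e_j-e_i+\frac{2d}n\sum_{k\in Y}(y\cdot x_k)\,e_k .$$

In the second case, column $j$ of $G_w$ is almost surely $\mathbf 1(w\cdot y>0)y-y$, and the added sum cancels the term $-y$. Precisely, let

$$E_w=\frac{2d}n\sum_{k\le n}\mathbf 1(w\cdot x_k>0)x_kx_k^\top-I .$$

This is an average of bounded centered terms, so $\mathbb E\|E_w\|^4\lesssim n^{-2}$. In both cases,

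$$G_wu_p=f_w\,x+O\big(\rho n^{4\kappa}+\|E_w\|+n^{-1/2}\big). \tag{9}$$

We have $|f_w\,w\cdot x|\le\theta_p$ and $n\rho\ge n^{1/3}$. Hence whp, for all close pairs,

$$\|Ju_p-\zeta_p\|^2+u_p^\top H_mu_p\le n^{1-c}\rho. \tag{10}$$

Let $U$ have columns $u_p$. Then $\|U\beta\|=(\sqrt2+o(1))\|\beta\|$ uniformly in $\beta$.

**Residuals.** For $p=\{i<j\}$, define three projections.

- $\Pi_p$ projects onto the span of all columns except $i$ and $j$.
- $\Pi_p^+$ projects onto the span of all columns except $j$.
- $\Pi_p^-$ projects onto $JV_p$. To define $V_p$, apply the deletion rule to the other $n-2$ points, obtaining $Y_p$. Then $V_p$ is spanned by the eigenvectors of $H_m[Y_p]$ with eigenvalue at most $n\rho$.

When the close pairs are disjoint, $Y_p=Y\setminus\{i\}$. The projection $\Pi_Y$ onto the span of the columns in $Y$ then satisfies $\Pi_p^-\preceq\Pi_Y\preceq\Pi_p^+$.

Neither $\Pi_p$ nor $\Pi_p^-$ depends on $x_i,x_j$. By (2) with $L=n^{(1-2\alpha)/D}$, their difference has expected rank $O(n^{1-2\alpha})$. So its rank is at most $n^{1-\alpha}$ with probability $1-O(n^{-\alpha})$.

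Conditionally on $\theta_p\in[\rho/\log n,\rho n^{4\kappa}]$, Lemmas A.1–A.3 fail with probability $O(n^{-c})$. The expected number of close pairs for which they fail is therefore $o(1)$. Together with (10), whp all close pairs satisfy

$$\|(\Pi_p^+-\Pi_p^-)Ju_p\|^2\le n^{1-c}\rho,\qquad \|(I-\Pi)Ju_p\|^2=(1-\gamma)\frac{m\theta_p}\pi+O(n^{1-c}\rho) \tag{11}$$

for both $\Pi=\Pi_p^-$ and $\Pi=\Pi_Y$.

**Lower bound.** For $p'\ne p$, the vector $(I-\Pi_Y)Ju_{p'}$ lies in the range of $\Pi_p^+-\Pi_Y$. By (11), its inner product with $(I-\Pi_Y)Ju_p$ is $O(n^{1-c}\rho)$. There are only $n^{5D\kappa}$ pairs, so

$$\|(I-\Pi_Y)JU\beta\|^2=(1-\gamma+o(1))\sum_p\frac{m\theta_p}\pi\beta_p^2. \tag{12}$$

Next, $|\zeta_p\cdot\zeta_{p'}|$ is at most the number of neurons separating both pairs. Summed over disjoint close pairs, this number has expectation $O(n^{1+8d\kappa}\rho^2)$. Hence whp $\|JU\beta\|^2\lesssim\sum_pm\theta_p\beta_p^2$.

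Write any $v\in\mathbb R^n$ as $v_Y+U\beta$, with $v_Y$ supported on $Y$. By (12),

$$\|Jv\|^2\ge(1-\gamma-o(1))\frac{m\delta}\pi\|\beta\|^2,\qquad \|JU\beta\|\lesssim\|Jv\| .$$

Thus $\|Jv_Y\|\lesssim\|Jv\|$, and Proposition A.4 gives $\|v_Y\|^2=o(\|Jv\|^2/(m\delta))$. Since $\|v\|\le\|v_Y\|+(\sqrt2+o(1))\|\beta\|$, we conclude that

$$\mu_{\min}(M_m)/m\ge(1-\gamma-o(1))\,\delta/(2\pi). \tag{13}$$

**Upper bound.** Let $p$ be the closest pair. Choose $v'\in V_p$ with $Jv'=\Pi_p^-Ju_p$, and put $v=u_p-v'$. By Proposition A.4, $\|v'\|^2\lesssim m\delta/(n^{1+\kappa}\rho)=o(1)$. So $\|v\|^2=2+o(1)$.

By (11), $v^\top M_mv=(1-\gamma+o(1))m\delta/\pi$. By (10) and the definition of $V_p$,

$$v^\top H_mv\le2u_p^\top H_mu_p+2n\rho\|v'\|^2=o(m\delta).$$

Therefore

$$\mu_{\min}(K_m)\le(1-\gamma+o(1))\,\delta/(2\pi). \tag{14}$$

**All widths at once.** Put $r_m^-=2\pi\mu_{\min}(M_m)/(m\delta)$ and $r_m^+=2\pi\mu_{\min}(K_m)/\delta$, so that $r_m^-\le r_m^+$. Both $mr_m^\pm$ are nondecreasing in $m$, and both vanish for $m<n/d$. Apply (13) and (14) on a fine finite grid of ratios $m/n>1/D$. Monotonicity then gives uniform convergence of $r_m^\pm$ to $(1-\gamma)_+$ on $m\le An$, for every fixed $A$.

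Let $m_0=\lceil An\rceil$. Given the data, $M_m/m$ is a reverse martingale. Since $\mu_{\min}$ is concave, $(1-r_m^-)_+$ is a reverse submartingale. Doob's inequality gives

$$\mathbb P\Big(\inf_{m\ge m_0}r_m^-<1-\eta\Big)\le\frac{1/(DA)+o(1)}{\eta}.$$

For the other direction, let $p$ be the closest pair. Given the data, $u_p^\top K_mu_p$ is an average of i.i.d. variables. By (9), whp these have conditional mean $(1+o(1))\delta/\pi$ and conditional second moment $O(\delta)$. By Doob's $L^2$ inequality, the largest deviation over $m\ge m_0$ is of order $\sqrt{\delta/n}=o(\delta)$. Hence $\sup_{m\ge m_0}r_m^+\le1+o(1)$ whp.

Letting $A\to\infty$ proves uniform convergence over all $m$. Letting $m\to\infty$ in the uniform bound gives $2\pi\mu_{\min}(K_\infty)/\delta\to1$. The first-layer kernel lies between $M_m/m$ and $K_m$, so it has the same limits. ∎

### A.5 Proofs of Theorem 3.3 and Proposition 3.4

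**Theorem 3.3.** For a step $h>0$ and an integer $N$,

$$mK_m\succeq h\sum_{j=1}^N\ \sum_{r\le m:\,a_r^2>jh}Z_{w_r}^\top Z_{w_r}.$$

Given the output weights, the $j$-th inner sum is a tangential matrix with $(1+o(1))\,m\,\mathbb P(a_1^2>jh)$ neurons. Apply (13) to each sum above the threshold, and use superadditivity of $\mu_{\min}$. Letting $h\to0$ and $Nh\to\infty$ gives the lower bound.

The matrix $\mathbb E_aK_m$ is the kernel of Theorem 3.1. Concavity of $\mu_{\min}$ gives the upper bound. ∎

**Proposition 3.4.** We first use the standard Hadamard power argument (see Nguyen et al., 2021). The matrix $K_\infty$ dominates the kernel $u/4+u\arcsin(u)/(2\pi)$, where $u=x_i\cdot x_j$. The Taylor coefficients of this function are nonnegative, and those beyond degree $N$ sum to $\Omega(N^{-1/2})$. For $k\ge2\delta^{-2}\log(2n)$, diagonal dominance gives $((x_i\cdot x_j)^k)_{ij}\succeq I/2$. Hence $\mu_{\min}(K_\infty)\gtrsim\delta/\sqrt{\log n}$.

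For $d\le3$, with probability bounded below, $\delta\le C/n$ and the closest pair has positive inner product. Conditionally on this, no neuron separates the pair with probability $(1-\delta/\pi)^m\gtrsim1$. Testing on $e_i-e_j$ then gives

$$\mu_{\min}(K_m)\le\frac{\delta^2}m\sum_{r\le m}(1+\|g_r\|^2),$$

which is $O(\delta^2)$ whp. The ratio is therefore $O(\sqrt{\log n}/n)$ with probability bounded away from zero. ∎
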